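# Nearly Minimal Bounding Ellipsoids for Uncertain Linear Equations of Bounded Width in Static Analysis of Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs a semidefinite programming (SDP) problem whose solution is an ellipsoid enclosing the response set of uncertain linear equations, with trace at most $(1+\varepsilon)^2$ times the minimum. The coefficient matrix is assumed to be square, affine in interval parameters and always nonsingular, and the load ranges over a product of ellipsoids. Given a decomposition into substructures of width $w$, the construction takes $(N\kappa/\varepsilon)^{O(w(w+\mu))}$ operations, where $N$ is the problem size, $\kappa$ a known condition bound and $\mu$ the number of observed quantities. For trusses with fixed $\mu$ and fixed relative stiffness uncertainty below one, we reduce this to $(N/\varepsilon)^{O(w)}$. The order of the latter exponent is optimal under the exponential time hypothesis. By contrast, the SDP of Kanno and Takewaki can exceed the minimum by an exponential factor at bounded width.

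**Keywords**

Semidefinite program; Uncertain linear equations; Bounding ellipsoid; Approximation scheme; Substructuring

## 1 Introduction

This paper concerns the accuracy with which the static response of a structure can be enclosed when its member stiffnesses and loads are known only to lie in given sets. An enclosure is safe if it contains every possible response. For design one also needs to know that it is not much larger than necessary.

Calafiore and El Ghaoui [6] obtained ellipsoidal enclosures for uncertain linear equations from the $\mathcal S$-procedure. Kanno and Takewaki developed this approach for trusses [12] and for general structures [13]. Their main result [13, Proposition 5.6] is a linear matrix inequality (LMI) sufficient for enclosure, and they leave its sharpness open. Interval enclosures for large trusses were given by Neumaier and Pownuk [15]. Exact bounds for trusses can be found by mixed 0–1 programming [10], without a polynomial time bound.

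For general interval systems, enclosure with bounded relative overestimation is NP-hard [14]. Exact enclosure is NP-hard even for tridiagonal systems; see [8]. The closest positive result known to us is that of Bienstock and Muñoz [4], who approximate polynomial programs of bounded treewidth with a tolerance proportional to the norms of the coefficients. Such a tolerance gives no relative guarantee here, since the response set may be exponentially small compared with the data, or very thin in some direction.

We give an LMI that is sufficient for enclosure and also **necessary up to a dilation by $1+\varepsilon$** (Theorem 5.8). It requires a square, robustly nonsingular system with a known condition bound, and independent load ellipsoids. These conditions hold for the structural models in [13, sections 6–7]. The rectangular systems and overlapping load constraints also admitted in [13] are not treated. For a fixed number of observed quantities, the consequences are as follows.

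- For braced plane frames with a fixed number of bays and relative stiffness uncertainty $\delta<1$, the work is polynomial in the number of stories, $1/\varepsilon$ and $1/(1-\delta)$.
- For plane trusses with $s$ noncrossing members and fixed $\delta<1$, it is $2^{O(\sqrt s\log(s/\varepsilon))}$.
- On a family of trusses of bounded width, where our method is polynomial, the SDP of [13] loses a factor $2^{\Omega(s)}$.

The general construction merges substructures and discards redundant parameter values, in the manner of the coresets of [1]. The main new ingredient for trusses is a multiplicative triangle inequality for worst-case influence coefficients (Proposition 5.5), which converts absolute accuracy into relative accuracy.

Section 2 collects two lemmas. Sections 3 and 4 describe the model and the problem. The SDP is constructed in section 5 and applied to structures in section 6. Section 7 proves the lower bounds, and section 8 concludes.

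## 2 Preliminary results

Norms are Euclidean or spectral unless indicated. An *$\eta$-net* of a set is a subset within distance $\eta$ of each of its points. Greedy selection gives an $\eta$-net with at most $(1+2R/\eta)^d$ points for any finite subset of a $d$-dimensional ball of radius $R$. By considering eigenvalues, for $0<\eta\le1$ we have
$$\operatorname{rank}X\le w,\quad \|X\|\le\eta/w\quad\Longrightarrow\quad 1-\eta\le|\det(I-X)|\le e^\eta.\tag{1}$$

We count arithmetic operations and comparisons. All stored parameter values will be rational grid points, from which the required matrices are recomputed. For rational data, our bounds therefore also hold for bit operations, up to a factor polynomial in the input length.

The first lemma is a known device, that of applying an interpolation bound to a high power of a polynomial [3, 5].

**Lemma 2.1 (Norming subsets).** *Let $S\subset\mathbb R^d$ be finite, $k\ge1$ and $0<\eta<1$. There is $S'\subseteq S$ with $|S'|\le(2dk/\eta)^{O(d)}$ such that $\max_{S'}|p|\ge(1-\eta)\max_S|p|$ for all polynomials $p$ of degree at most $k$. It can be found in time polynomial in $|S|$ and this size bound.*

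*Proof.* Put $j=\lceil4d^2k/\eta^2\rceil$. The polynomials of degree at most $jk$, restricted to $S$, form a space of dimension $m\le(jk+1)^d$, whose dual is spanned by the point evaluations. By [2], from a finite spanning set of an $m$-dimensional space one can select in polynomial time a basis in which every vector of the set has coefficients in $[-2,2]$. Let $S'$ consist of the points so selected. Then $\max_S|p^j|\le2m\max_{S'}|p^j|$. Since $\ln(2m)\le2d\sqrt{jk}\le j\eta$, taking $j$th roots proves the claim. □

The second is a variant of the two-constants theorem; see [16] for the potential theory used.

**Lemma 2.2.** *For each $\rho>1$ there is $c_\rho$ with the following property. If $\phi,\psi$ are holomorphic near the disc $|t|\le\rho$, are bounded on it by $\Lambda\ge1$, and satisfy $|\phi(1)|,|\psi(-1)|\ge1/2$, then $|\phi(t)\psi(t)|\ge(2\Lambda)^{-c_\rho}$ for some $t\in[-1/2,1/2]$.*

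*Proof.* Let $E=[-1/2,1/2]$, and let $\omega_\pm$ be the harmonic measures of the domain $\{|t|<\rho\}\setminus E$ at $\pm1$. We have $\omega_+(E)>0$, and Harnack's inequality gives $\omega_+\le h\omega_-$ with $h=h(\rho)$. By subharmonicity,
$$\int\ln\frac{\Lambda}{|\phi|}\,d\omega_+\le\ln2\Lambda,\qquad\int\ln\frac{\Lambda}{|\psi|}\,d\omega_-\le\ln2\Lambda.$$
Both integrands are nonnegative, so $\int_E\ln(\Lambda^2/|\phi\psi|)\,d\omega_+\le(1+h)\ln2\Lambda$. Take $c_\rho=(1+h)/\omega_+(E)$. □

## 3 Uncertain linear equations

### 3.1 Uncertainty model

Consider the $n\times n$ system
$$K(\zeta_{\rm a})u=\widetilde f+F_0\zeta_{\rm f},\qquad K(\zeta_{\rm a})=\widetilde K+\sum_{i=1}^s\zeta_{{\rm a}i}a_i^0K_i,\qquad\zeta_{\rm a}\in[-1,1]^s,\tag{2}$$
where $\operatorname{rank}K_i\le r$ and $\widetilde K$ is nonsingular. The *response* is $y=G^{\rm T}u\in\mathbb R^\mu$. An admissible pair $\zeta=(\zeta_{\rm a},\zeta_{\rm f})$ is a *scenario*.

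**Assumption 3.1.** *The vector $\zeta_{\rm f}\in\mathbb R^{n^{\rm f}}$ ranges over a product of Euclidean unit balls.*

Put $N=n+sr+n^{\rm f}+\mu$. Let factorizations $a_i^0K_i=\Psi_iB_i^{\rm T}$ with $\Psi_i,B_i\in\mathbb R^{n\times r}$ be given, and write
$$\Psi=(\Psi_1,\dots,\Psi_s),\quad B=(B_1,\dots,B_s),\quad Z=\operatorname{Diag}(\zeta_{{\rm a}1}I_r,\dots,\zeta_{{\rm a}s}I_r),$$
$$F=(\widetilde f,F_0),\quad A=(M,L)=B^{\rm T}\widetilde K^{-1}(-\Psi,F),\quad C=G^{\rm T}\widetilde K^{-1}(-\Psi,F).$$
With $z=B^{\rm T}u$ and $g=(1,\zeta_{\rm f})$, system (2) becomes
$$z=Ax,\qquad y=Cx,\qquad x=(q,g),\qquad q=Zz.\tag{3}$$
Note that $\det K(\zeta_{\rm a})=\det\widetilde K\det(I-ZM)$.

**Assumption 3.2.** *Every $K(\zeta_{\rm a})$ is nonsingular, and a number $\kappa\ge1$ is known such that $\|M\|\le\kappa$ and $\|(I-ZM)^{-1}\|\le\kappa$ for all $\zeta_{\rm a}$.*

Thus $q=TLg$, where $T=(I-ZM)^{-1}Z$ has norm at most $\kappa$. For two scenarios,
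$$T'-T=(I+T'M)(Z'-Z)(I+MT),\tag{4}$$
because $I+T'M=(I-Z'M)^{-1}$ and $I+MT=(I-MZ)^{-1}$.

**Example 3.3 (elastic structures).** Suppose that $K_i\succeq O$, $\widetilde K=\sum_i\widetilde a_iK_i\succ O$ and $0\le a_i^0\le\delta\widetilde a_i$, where $0<\delta<1$. Choose $B_i$ with $\delta B_iB_i^{\rm T}=a_i^0K_i$, and put $\Psi=\delta B$. Then $BB^{\rm T}\preceq\widetilde K$, so $\|M\|\le\delta$ and Assumption 3.2 holds with $\kappa=1/(1-\delta)$. Truss members have rank one, and plane beam elements have rank three. ■

### 3.2 Substructures and width

The *blocks* of (3) are the $s$ members, the load balls, and the constant entry of $g$. For a set $J$ of blocks, let $\bar J$ be its complement. Subscripts select the corresponding subvectors and submatrices. Only members have components in $z$ and $q$.

A *decomposition* is a rooted binary tree whose leaves are the blocks. It has at most $2N$ vertices, each identified with the set $J$ of leaves below it. It has *width* at most $w$, where $1\le w\le N$, if every load ball has dimension at most $w$ and
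$$\operatorname{rank}A_{J\bar J}\le w,\qquad\operatorname{rank}A_{\bar JJ}\le w$$
at every vertex $J$. We suppose that such a decomposition is given. Section 6 obtains one from the geometry of a structure.

The matrix $T_J=(I-Z_JM_{JJ})^{-1}Z_J$ is the $(J,J)$ block of $T$ when $Z_{\bar J}=O$. It therefore exists and has norm at most $\kappa$. Given $e=A_{J\bar J}x_{\bar J}$, the equations belonging to $J$ have the unique solution
$$x_J(\zeta_J,e)=\big(T_J(e+L_{JJ}g_J),\ g_J\big).\tag{5}$$

## 4 Minimum bounding ellipsoid

Let $\mathcal U_G$ be the set of all responses. For $P\succeq O$, put
$$\mathcal E(P,\widehat u)=\left\{y\ \middle|\ \begin{pmatrix}P&y-\widehat u\\(y-\widehat u)^{\rm T}&1\end{pmatrix}\succeq O\right\}=\left\{y\ \middle|\ (c^{\rm T}(y-\widehat u))^2\le c^{\rm T}Pc\ \ \forall c\right\}.\tag{6}$$
The problem posed in [13] is to find
$$p^*=\min\{\operatorname{tr}P:\ \mathcal U_G\subseteq\mathcal E(P,\widehat u)\}.$$

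We call a finite set $\mathcal V\subseteq\mathcal U_G$ *$\varepsilon$-representative* if
$$\max_{y\in\mathcal U_G}|c^{\rm T}y-c_0|\le(1+\varepsilon)\max_{y\in\mathcal V}|c^{\rm T}y-c_0|\qquad\forall c\in\mathbb R^\mu,\ c_0\in\mathbb R.\tag{7}$$
There is no additive term in (7), so it controls even the thinnest directions of $\mathcal U_G$. Throughout, $0<\varepsilon\le1$ and $0<\eta\le1/2$.

## 5 Semidefinite programming approximation

We compute representative sets, first in general and then faster for $r=1$, and derive the SDP from them.

### 5.1 Members of arbitrary rank

A *test function* has the form $h(\zeta)=|c^{\rm T}y(\zeta)-c_0|$. A set $\mathcal S$ of values of $\zeta_J$ *dominates* a set $\mathcal C$ if, for every $h$, every $\zeta_{\bar J}$ and every $\zeta_J\in\mathcal C$, some $\zeta'_J\in\mathcal S$ satisfies
$$h(\zeta'_J,\zeta_{\bar J})\ge(1-\eta)^3h(\zeta_J,\zeta_{\bar J}).$$

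**Proposition 5.1.** *The parameter set of each block is dominated by an explicit grid of $(N\kappa/\eta)^{O(w)}$ of its points.*

*Proof.* On a load ball, $h$ has the form $|\alpha+\beta^{\rm T}\zeta_J|$, with maximum $|\alpha|+\|\beta\|$. Any $\eta$-net of the ball loses at most $\eta\|\beta\|$.

For a member with parameter $t$, Cramer's rule gives $h=|p(t)/D(t)|$, where $\deg p\le r$ and $D$ is proportional to $\det K$. Let $t^*$ attain the maximum $h^*$, and normalize $D(t^*)=1$. Then
$$D(t)=\det\big(I-(I-Z^*M)^{-1}(Z-Z^*)M\big).$$
The subtracted matrix has rank at most $r$ and norm at most $\kappa^2|t-t^*|$. Take a subinterval of $[-1,1]$ of length $1/(2r\kappa^2)$ with endpoint $t^*$. On it $|p|\le2h^*$ by (1), so Markov's inequality for polynomials gives $|p'|\le8r^3\kappa^2h^*$. A grid of spacing at most $\eta/(8r^3\kappa^2)$ therefore contains a point with $|p|\ge(1-\eta)h^*$ and $|D|\le e^\eta$. □

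**Proposition 5.2.** *At any vertex $J$, a finite set $\mathcal C$ of values of $\zeta_J$ has a dominating subset of size $(N\kappa/\eta)^{O(w(w+\mu))}$. It can be found in time polynomial in $|\mathcal C|$ and this bound.*

*Proof.* Factor $A_{J\bar J}=UV'$ and $A_{\bar JJ}=U'V$, where $U,U'$ have $w$ columns. Put $p=V'x_{\bar J}$ and $p'=Vx_J$. Applying (5) to $J$ and to $\bar J$ gives
$$p'=Xp+a,\quad C_Jx_J=Yp+b,\qquad p=X'p'+a',\quad C_{\bar J}x_{\bar J}=Y'p'+b'.$$
Here $H=(X,Y,a,b)$ depends only on $\zeta_J$ and has $d=(w+\mu)(w+1)$ entries. The primed coefficients depend only on $\zeta_{\bar J}$.

Let $W=M_{\bar JJ}T_JM_{J\bar J}$. Cyclic permutation of the factors shows that
$$D:=\det(I-X'X)=\det(I-T_{\bar J}W).$$
The Schur complement of the $(J,J)$ block of $I-ZM$ is $(I-Z_{\bar J}M_{\bar J\bar J})(I-T_{\bar J}W)$. Hence $D\ne0$, and $(I-T_{\bar J}W)^{-1}T_{\bar J}$ is the $(\bar J,\bar J)$ block of $T$, of norm at most $\kappa$. Eliminating $p$ and $p'$ yields
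$$c^{\rm T}y-c_0=\frac1D\det\begin{pmatrix}I-X'X&-X'a-a'\\c^{\rm T}(Y+Y'X)&c^{\rm T}(b+b'+Y'a)-c_0\end{pmatrix}.\tag{8}$$
For fixed $\zeta_{\bar J},c,c_0$, the numerator is a polynomial of degree at most $w+1$ in $H$.

The matrices $W$ lie in a space of dimension at most $w^2$ and have Frobenius norm at most $\sqrt w\kappa^3$. Using an $\eta/(w\kappa)$-net of these matrices, partition $\mathcal C$ into at most $(1+2w^{3/2}\kappa^4/\eta)^{w^2}$ clusters. If a star marks the center of a cluster, then
$$D/D^*=\det\big(I-(I-T_{\bar J}W^*)^{-1}T_{\bar J}(W-W^*)\big).$$
Since $\operatorname{rank}(W-W^*)\le w$, (1) gives $1-\eta\le|D/D^*|\le e^\eta$ throughout the cluster, for every $\zeta_{\bar J}$.

In each cluster apply Lemma 2.1 to the points $H\in\mathbb R^d$ with $k=w+1$, and retain one $\zeta_J$ for each selected point. The selection does not depend on $\zeta_{\bar J},c,c_0$. In (8), passing to the best retained value loses at most a factor $1-\eta$ through the numerator and $(1-\eta)e^{-\eta}\ge(1-\eta)^2$ through the denominator. □

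**Proposition 5.3.** *An $\varepsilon$-representative set can be computed in $(N\kappa/\varepsilon)^{O(w(w+\mu))}$ operations.*

*Proof.* Put $\eta=\varepsilon/(12N)$. Assign to each leaf the grid of Proposition 5.1. At an inner vertex, apply Proposition 5.2 to the Cartesian product of the two lists of its children.

Fix $h$ and start with a maximizing scenario. Visit the vertices, children before parents, and at $J$ replace $\zeta_J$ by a dominating value from its list. This is possible because, on reaching an inner vertex, the parameters of both children already belong to their lists. We end in the list of the root, having multiplied $h$ by at least
$$(1-\eta)^{6N}\ge1-\varepsilon/2\ge(1+\varepsilon)^{-1}.$$
The responses of that list satisfy (7). □

### 5.2 Members of rank one

Storing interface vectors instead of interface matrices makes the exponent linear in $w$, but at first gives only absolute accuracy. The next proposition is a discretization argument of the kind used in [4].

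**Proposition 5.4.** *Consider any system (3) of width at most $w$ with $\|A\|,\|C\|,\|T\|\le\Lambda$ for all scenarios, where $\Lambda\ge N$. An $\eta$-net of its response set can be computed in $(\Lambda/\eta)^{O(w+\mu)}$ operations.*

*Proof.* Follow the procedure of Proposition 5.3 with different lists, depending on a number $\sigma>0$. At the leaves use $\sigma$-nets. By (4), moving one block to its net changes $y$ by at most $\sigma\Lambda^{O(1)}$.

At an inner vertex $J$, the vector $e=A_{J\bar J}x_{\bar J}$ of any scenario lies in a ball of radius $\Lambda^5$ and dimension at most $w$. On this ball,
$$R(\zeta_J,e)=\begin{pmatrix}A_{\bar JJ}\\C_J\end{pmatrix}x_J(\zeta_J,e)$$
is bounded by $\Lambda^{O(1)}$ and is $2\Lambda^2$-Lipschitz in $e$. Its values lie in a space of dimension at most $w+\mu$. For each $e$ in a $\sigma$-net of the ball, retain candidates whose values of $R$ form a $\sigma$-net of the values of all candidates. This keeps $(\Lambda/\sigma)^{O(w+\mu)}$ candidates.

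Given a scenario whose $J$-part is a candidate, some retained $\zeta'_J$ thus changes $R$, at the actual $e$, by at most $(1+4\Lambda^2)\sigma$. Put
$$\bar x=(x_J(\zeta'_J,e),x_{\bar J}),\qquad d=(0,A_{\bar JJ}(\bar x_J-x_J)).$$
The $q$-part of $\bar x$ satisfies $\bar q=Z'(A\bar x-d)$, so the exact new solution has $q'-\bar q=T'd$. Therefore
$$y'-y=C_J(\bar x_J-x_J)+C\begin{pmatrix}T'd\\0\end{pmatrix}$$
has norm at most $\sigma\Lambda^{O(1)}$. Sum over the vertices and take $\sigma=\eta\Lambda^{-c}$ with $c$ a sufficiently large absolute constant. □

For the rest of this subsection let $r=1$ and $\|M\|\le\delta<1$. Implied constants may depend on $\delta$. We may suppose $\delta\ge1/4$, and we put $\rho=\delta^{-1/2}\le2$ and $\lambda=1/(1-\sqrt\delta)$.

Let $C_q$ consist of the member columns of $C$. Define the matrix of influence coefficients
$$\Theta=\begin{pmatrix}A\\C\end{pmatrix}+\begin{pmatrix}M\\C_q\end{pmatrix}TA.$$
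Its rows correspond to members and responses, and its columns to members and entries of $g$. The latter, called the load columns, map $g$ to $(z,y)$. The matrix depends only on $\zeta_{\rm a}$, which we abbreviate to $\zeta$ in its argument. By (4),
$$\Theta_{ij}(\zeta')-\Theta_{ij}(\zeta)=\sum_{l=1}^s\Theta_{il}(\zeta')(\zeta'_l-\zeta_l)\Theta_{lj}(\zeta)=\sum_{l=1}^s\Theta_{il}(\zeta)(\zeta'_l-\zeta_l)\Theta_{lj}(\zeta').\tag{9}$$
This also holds for complex parameters of modulus at most $\rho$. For these, the member block $\Theta_{\rm mm}=(I-MZ)^{-1}M$ has norm at most $\lambda$. Set
$$\tau_{ij}=\max_{\zeta\in[-1,1]^s}|\Theta_{ij}(\zeta)|.$$

**Proposition 5.5.** *There is $c=c(\delta)$ such that $\tau_{ik}\tau_{kj}\le N^c\tau_{ij}$ for every row $i$, column $j$ and member $k$.*

*Proof.* Fix $i,j$. It suffices to treat a member $k$ maximizing $\tau_{ik}\tau_{kj}$, and we may assume that this product is positive. Put
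$$\phi=\Theta_{kj}/\tau_{kj},\quad\psi=\Theta_{ik}/\tau_{ik},\quad\alpha_l=\tau_{lj}/\tau_{kj},\quad\beta_l=\tau_{il}/\tau_{ik}.$$
Then $\alpha_l\beta_l\le1$. For $\zeta\in[-1,1]^s$ and complex $\zeta'$ with $\|\zeta'\|_\infty\le\rho$, (9) gives
$$|\phi(\zeta')-\phi(\zeta)|\le\lambda\sum_l\alpha_l|\zeta'_l-\zeta_l|,\qquad|\psi(\zeta')-\psi(\zeta)|\le\lambda\sum_l\beta_l|\zeta'_l-\zeta_l|.\tag{10}$$

We seek one real point at which both $\phi$ and $\psi$ are large. Choose $\zeta^\pm\in[-1,1]^s$ with $|\phi(\zeta^+)|=|\psi(\zeta^-)|=1$, and let $\theta=1/(4\lambda s)$. Whenever $\alpha_l<\theta$, overwrite $\zeta_l^+$ by $\zeta_l^-$. For every other $l$ with $\beta_l<\theta$, overwrite $\zeta_l^-$ by $\zeta_l^+$. By (10), we still have $|\phi(\zeta^+)|,|\psi(\zeta^-)|\ge1/2$. The two points now differ only where $\alpha_l,\beta_l\ge\theta$, and there $\alpha_l,\beta_l\le1/\theta$.

Let $\zeta(t)=\frac12(\zeta^++\zeta^-)+\frac t2(\zeta^+-\zeta^-)$. For complex $|t|\le\rho$ we have $\|\zeta(t)\|_\infty\le\rho$ and $\|\zeta(t)-\zeta^\pm\|_\infty\le3$. Hence (10) bounds $\phi(\zeta(t))$ and $\psi(\zeta(t))$ by $\Lambda=1+12\lambda^2s^2$. Lemma 2.2 provides $\zeta\in[-1,1]^s$ with
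$$|\Theta_{ik}(\zeta)\Theta_{kj}(\zeta)|\ge(2\Lambda)^{-c_\rho}\tau_{ik}\tau_{kj}.$$

Obtain $\zeta'\in[-1,1]^s$ by changing $\zeta_k$ by $1$ or $-1$. Two applications of (9) give
$$|\Theta_{ik}(\zeta')\Theta_{kj}(\zeta)|\le2\tau_{ij},\qquad|\Theta_{ik}(\zeta)|\le(1+\lambda)|\Theta_{ik}(\zeta')|.$$
Thus $\tau_{ik}\tau_{kj}\le2(1+\lambda)(2\Lambda)^{c_\rho}\tau_{ij}$. □

**Proposition 5.6.** *Suppose that $\tau_{lj}$ is known within a factor $N^{O(1)}$ for all members $l$ and load columns $j$. Let $\Phi>0$ be a known bound on $\|y\|_\infty$ over all scenarios. Then an $\eta\Phi$-net of $\mathcal U_G$ can be computed in $(N/\eta)^{O(w+\mu)}$ operations.*

*Proof.* Let $d_l=\sum_j\tau_{lj}$, summed over the load columns. If $d_l=0$, then member $l$ has no influence on $y$ by (9), and we fix its parameter at zero and delete it.

For a response row $i$ and a load column $j$ we have $\tau_{ij}\le\Phi$. To see this, take $\zeta_{\rm f}=0$ for the constant column, and take $\zeta_{\rm f}$ to be plus and minus a coordinate vector for the others. By Proposition 5.5, for members $k,l$,
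$$\tau_{kl}d_l\le N^cd_k,\qquad\tau_{kj}\le d_k,\qquad\tau_{il}d_l\le N^{c+1}\Phi.$$

Divide $z_l$ and $q_l$ by the known estimate of $d_l$, and divide $y$ by $\Phi$. This preserves the form (3) and does not increase the width. By the inequalities above, all entries of the scaled $\Theta(\zeta)$ are at most $N^{O(1)}$ in modulus. The same holds for $A$ and $C$, which form $\Theta(0)$, and for $T=Z+Z\Theta_{\rm mm}Z$. Apply Proposition 5.4. □

**Proposition 5.7.** *For fixed $\delta$ and $\mu$, an $\varepsilon$-representative set can be computed in $(N/\varepsilon)^{O(w)}$ operations.*

*Proof.* Subtract the nominal response by setting the constant column of $C$ to zero. Then $0\in\mathcal U_G$.

We first estimate all $\tau_{ij}$ within a factor 2. Let $\tau^{(k)}_{ij}$ be the maximum subject to $\zeta_{k+1}=\dots=\zeta_s=0$, so that $\tau_{ij}^{(0)}=|\Theta_{ij}(0)|$. Then
$$\tau^{(k)}_{ij}\le\tau^{(k-1)}_{ij}+(1+\lambda)\tau^{(k-1)}_{ik}\tau^{(k-1)}_{kj}\le N^{O(1)}\tau^{(k)}_{ij}.\tag{11}$$
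The first inequality follows by applying (9) twice to a change of $\zeta_k$ from zero. The second follows from Proposition 5.5 for the system with members $1,\dots,k$, all other rows and columns being regarded as responses and loads.

Estimates within a factor 2 at stage $k-1$ thus give estimates within $N^{O(1)}$ at stage $k$. For each pair $(i,j)$ with nonzero estimate, regard $\Theta_{ij}$ as the single response of a system with members $1,\dots,k$ and with column $j$ as its only, constant, load. This system has width at most $w+1$. Proposition 5.6, with $\eta$ a sufficiently small fixed power of $1/N$, restores the factor 2. The errors therefore do not accumulate, and $O(N^3)$ calls suffice.

For any vector $c$, apply this procedure to the single response $c^{\rm T}y$. The sum of its $\tau_{ij}$ over the load columns lies between $\max|c^{\rm T}y|$ and $N\max|c^{\rm T}y|$. One more call to Proposition 5.6 therefore finds a response attaining at least half of $\max|c^{\rm T}y|$.

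For $k=1,\dots,\mu$, choose $c_k\ne0$ orthogonal to $y_1,\dots,y_{k-1}$, and find such a response $y_k$ for $c_k$. If a maximum is zero, $\mathcal U_G$ lies in a known hyperplane, and we eliminate one coordinate and start again. If no coordinate remains, $\mathcal U_G$ is a point. Otherwise normalize $c_k^{\rm T}y_k=1$ and use the $c_k^{\rm T}y$ as coordinates, which does not affect (7).

Now $\mathcal U_G\subseteq[-2,2]^\mu$, and $\mathcal U_G$ contains $0$ and the columns of a unit triangular matrix with entries in $[-2,2]$. The inverse of that matrix has entries of modulus at most $3^\mu$. Hence
$$\max_{\mathcal U_G}|c^{\rm T}y-c_0|\ge\tfrac12\max_k|c^{\rm T}y_k|\ge\gamma\|c\|,$$
where $\gamma>0$ depends only on $\mu$. A $\gamma\varepsilon/2$-net, supplied by Proposition 5.6, satisfies (7). □

### 5.3 The bounding ellipsoid

**Theorem 5.8.** *Let Assumptions 3.1 and 3.2 hold, let a decomposition of width at most $w$ be given, and let $0<\varepsilon\le1$. One can compute responses $y_1,\dots,y_m\in\mathcal U_G$, with $m\le(2\mu/\varepsilon)^{O(\mu)}$, such that the LMI*
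$$\begin{pmatrix}P&(1+\varepsilon)(y_k-\widehat u)\\(1+\varepsilon)(y_k-\widehat u)^{\rm T}&1\end{pmatrix}\succeq O,\qquad k=1,\dots,m,\tag{12}$$
*has the following properties:*

*(i) If $(P,\widehat u)$ satisfies (12), then $\mathcal U_G\subseteq\mathcal E(P,\widehat u)$.*

*(ii) If $\mathcal U_G\subseteq\mathcal E(P,\widehat u)$, then $((1+\varepsilon)^2P,\widehat u)$ satisfies (12).*

*The computation takes $(N\kappa/\varepsilon)^{O(w(w+\mu))}$ operations. If $r=1$ and $\|M\|\le\delta<1$, it takes $(N/\varepsilon)^{O(w)}$ operations, with the implied constant depending only on $\delta$ and $\mu$.*

*Proof.* Compute an $\varepsilon/3$-representative set by Proposition 5.3 or 5.7. Reduce it by Lemma 2.1 with $d=\mu$, $k=1$ and $\eta=\varepsilon/4$. The result is $\varepsilon$-representative, since $(1+\varepsilon/3)/(1-\varepsilon/4)\le1+\varepsilon$.

Condition (12) says that
$$(1+\varepsilon)^2\max_k(c^{\rm T}(y_k-\widehat u))^2\le c^{\rm T}Pc\qquad\forall c.$$
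Assertion (i) follows from (6) and (7) with $c_0=c^{\rm T}\widehat u$. Assertion (ii) holds because each $y_k$ belongs to $\mathcal U_G$. □

Consequently the SDP problem
$$\min\{\operatorname{tr}P:\ (P,\widehat u)\text{ satisfies (12)}\}\tag{13}$$
yields a bounding ellipsoid with trace in $[p^*,(1+\varepsilon)^2p^*]$. Its numbers of variables and constraints are bounded in terms of $\mu$ and $\varepsilon$ alone. By (ii), it admits the $(1+\varepsilon)$-dilation of every ellipsoid certified by [13, Proposition 5.6], or by any other valid method.

## 6 Static response of frames and trusses

Consider a structure as in Example 3.3. A member or load ball *touches* the degrees of freedom on which it acts. For a set $J$ of blocks, let $\Gamma$ consist of the degrees of freedom touched by both $J$ and $\bar J$, ignoring the nominal load.

**Proposition 6.1.** *Both $A_{J\bar J}$ and $A_{\bar JJ}$ have rank at most $|\Gamma|+1$.*

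*Proof.* Let $\Omega$ consist of the degrees of freedom touched only by $J$. A combination $v$ of the columns of $\Psi$ and $F_0$ belonging to $\bar J$ vanishes on $\Omega$. Thus $u=\widetilde K^{-1}v$ satisfies $\widetilde K_{\Omega\Omega}u_\Omega+\widetilde K_{\Omega\Gamma}u_\Gamma=0$. Since $\widetilde K_{\Omega\Omega}\succ O$, the vector $B_J^{\rm T}u$ is a linear function of $u_\Gamma$. The nominal load adds at most one column. The other bound is symmetric. □

**Corollary 6.2.** *In Example 3.3, let $\mu$ be fixed and let each node carry at most one load ellipsoid, independent of the others. Then (13) can be constructed*

*(i) in $(s/((1-\delta)\varepsilon))^{O(b^2)}$ operations for a plane frame with $b$ bays, any number of stories, and braces between consecutive floors;*

*(ii) in $2^{O(\sqrt s\log(s/\varepsilon))}$ operations for a plane truss without crossing members, when $\delta$ is fixed.*

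*Proof.* In both cases $N=O(s)$. For (i), list the blocks story by story, and take the initial segments of the list as the inner vertices of the tree. Each $\Gamma$ lies on two floors, so $w\le6(b+1)+1$.

For (ii), a planar graph with $v$ nodes has a binary decomposition of its edges in which the two sides of every cut share $O(\sqrt v)$ nodes [9]. An optimal such decomposition can be found in polynomial time [18]. Place each nodal load next to an incident member. Then $w=O(\sqrt s)$, and the second bound of Theorem 5.8 applies. □

In particular, the braced frame of [13, section 7.2] has width at most 13, however many stories are added.

## 7 Worst-case examples

Fix a rational $\delta\in(0,1)$. A *spring system* will mean a collinear truss with one certain load, in which each bar is either certain or has relative uncertainty $\delta$. Its response is the difference of two displacements. Thus $r=\mu=1$.

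### 7.1 Spring systems

A *circuit* starts with the signal $v_0=1$. Each further signal is produced from earlier ones by one of two gates:

- $v_k=\alpha v_i+\beta v_j$, with integers $\alpha,\beta$ not both zero;
- $v_k=\xi_kv_i$, with a new parameter $\xi_k\in[-1,1]$.

The last signal is the output.

**Lemma 7.1.** *Given a circuit, one can construct in polynomial time a spring system and a rational $\sigma>0$ such that $\mathcal U_G/\sigma$ is within Hausdorff distance $1/10$ of the range of the output. The system has one initial bar and at most four bars per gate.*

*Proof.* Represent $v_k$ by two nodes $k^\pm$, aiming at $u_{k^+}-u_{k^-}=\sigma_kv_k$. Node $0^-$ is the support. Node $0^+$ carries a unit load and is joined to it with unit stiffness, so $\sigma_0=1$. The bars of gate $k$ have stiffness $\vartheta^k$ times the following weights.

For the first kind of gate, put $\sigma_k=(|\alpha|/\sigma_i+|\beta|/\sigma_j)^{-1}$. Join $k^\pm$ to $i^\pm$ with weight $|\alpha|\sigma_k/\sigma_i$, exchanging $i^+$ and $i^-$ if $\alpha<0$. Join them to $j^\pm$ in the same way using $\beta$, and omit bars of weight zero.

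For the second kind, put $\sigma_k=\delta\sigma_i/2$. Join $k^+$ to $i^+$ and $i^-$ with uncertain weights $1+\delta\zeta$ and $1+\delta\zeta'$. Join $k^-$ to both with weight 1.

Divide the equilibrium equations at $k^\pm$ by $\vartheta^k$. At $\vartheta=0$ they say that each new displacement is the weighted mean of the earlier ones to which it is joined. This realizes the first gate exactly. For the second, it multiplies $u_{i^+}-u_{i^-}$ by
$$\frac{1+\delta\zeta}{2+\delta\zeta+\delta\zeta'}-\frac12,$$
whose range is $[-\delta/2,\delta/2]$, as required.

The limiting matrix is triangular, and its inverse has $\infty$-norm at most $n/(1-\delta)$. The omitted terms have norm at most $4s\vartheta$, and the limiting displacements lie in $[0,1]$. For small $\vartheta$, the displacement error is therefore at most $8ns\vartheta/(1-\delta)$, uniformly in the parameters. Take $\sigma$ to be the last $\sigma_k$. It has polynomial length, so a $\vartheta$ of polynomial length suffices. Choosing a power of $1/4$ also makes the factors in Example 3.3 rational. □

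### 7.2 Conservatism of the $\mathcal S$-procedure

The next example iterates the Clauser–Horne–Shimony–Holt expression [7].

**Proposition 7.2.** *For every $k\ge1$ there is a spring system with $28k+1$ bars, of width bounded by an absolute constant, on which every feasible solution of the SDP [13, (67)] satisfies $\operatorname{tr}P\ge2^{k-1}p^*>0$.*

*Proof.* Connect in series $k$ copies of the seven-gate circuit
$$v\mapsto\xi_3(\xi_1v+\xi_2v)+\xi_4(\xi_1v-\xi_2v).$$
Listing the bars copy by copy gives bounded width by Proposition 6.1. The output range is $[-2^k,2^k]$, so $p^*\to\sigma^24^k$ as $\vartheta\to0$.

Write $K_i=b_ib_i^{\rm T}$. Feasibility in [13, (67)] gives multipliers $\nu_i\ge0$ such that, for all $(q,u,t)$,
$$(G^{\rm T}u-\widehat ut)^2\le P\Big[t^2+\nu_0\Big\|\widetilde Ku+\sum_iq_ib_i-t\widetilde f\Big\|^2-\sum_i\nu_i\big((a_i^0b_i^{\rm T}u)^2-q_i^2\big)\Big].\tag{14}$$

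Now let each displacement take values in $\mathbb R^2$, with load $e_1=(1,0)$. In each uncertain gate replace $(\zeta,\zeta')$ by $(X,-X)$ for a symmetric orthogonal matrix $X$, and accordingly set $q_i=\pm a_i^0X(b_i^{\rm T}u)$. Add (14) over the two components of the equilibrium solution, with $t=1$ and $t=0$. The multiplier terms vanish, leaving $\|y-\widehat ue_1\|^2\le P$.

As $\vartheta\to0$, such a gate multiplies its signal by $X$. Choose
$$X_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad X_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad X_3=\frac{X_1+X_2}{\sqrt2},\quad X_4=\frac{X_1-X_2}{\sqrt2}.$$
Each copy then multiplies its input by $2\sqrt2$. Negating $X_3,X_4$ in the last copy reverses the output. Both limits $y\to\pm\sigma(2\sqrt2)^ke_1$ thus occur, and $P\ge(1-o(1))\sigma^28^k$ whatever $\widehat u$ is. Take $\vartheta$ small enough. □

### 7.3 Dependence on the width

The exponential time hypothesis (ETH) asserts that, for some $c_0>0$, 3-satisfiability with $v$ variables cannot be decided in time $O(2^{c_0v})$.

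**Proposition 7.3.** *The following hold for spring systems.*

*(i) Under ETH there are absolute constants $c>0$ and $w_0$ such that, for no fixed $w\ge w_0$, can $p^*$ be approximated within $(1+\varepsilon)^2$ at width $w$ in time $\varepsilon^{-cw}$ times a polynomial in the input length.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, for no fixed $\gamma>0$ can $p^*$ be approximated within $2^{s^{1-\gamma}}$ in polynomial time when the width is unrestricted.*

*Proof.* Three signs are not all equal exactly when a fourth sign can make their sum zero. Not-all-equal 3-satisfiability therefore reduces to deciding whether $Ex=0$ for some $x\in\{\pm1\}^v$, where $E$ has at most $v$ integer rows of $\ell_1$-norm at most 4. This problem is NP-hard. By sparsification [11] and the standard linear-size reduction from 3-satisfiability, ETH excludes time $O(2^{c_1v})$ for it, for some $c_1>0$.

Divide the rows into $h$ groups of size at most $\lceil v/h\rceil$, and add the rows of each group with weights $1,5,25,\dots$. The resulting $W\in\mathbb Z^{h\times v}$ annihilates the same sign vectors as $E$. Put $\omega=\|W\|_{\rm F}^2+1$ and $Q=\omega I-W^{\rm T}W\succ O$. As in [17], the Cauchy–Schwarz inequality and convexity give
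$$\max_{\xi,\xi'\in[-1,1]^v}\xi'^{\rm T}Q\xi=\omega v-\min_{x\in\{\pm1\}^v}\|Wx\|^2.\tag{15}$$
This equals $\omega v$ for a solvable instance and is at most $\omega v-1$ otherwise.

A circuit with $O(hv)$ gates computes this form, using running sums for
$$t_l=\sum_jW_{lj}(\xi_jv_0),\qquad\sum_j\xi'_j\Big(\omega(\xi_jv_0)-\sum_lW_{lj}t_l\Big).$$
Its range is symmetric, so Lemma 7.1 makes $\sqrt{p^*}/\sigma$ equal to (15) within $1/10$. List the bars by the index $j$ of their gates. A cut meets only the initial signals, the totals $t_l$, and the signals of two consecutive indices. The width is thus at most $c_2h$ for an absolute constant $c_2$.

For (i), take $h=\lfloor w/c_2\rfloor$. Accuracy $\varepsilon=1/(4\omega v)$ decides the instance, and $\log(1/\varepsilon)=O(v/h+\log(hv))$. The assumed algorithm would take time $2^{O(cv)}$ times a polynomial. This contradicts ETH when $c$ is small.

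For (ii), take $W=E$, so that $\omega v=O(v^2)$, and connect $k$ copies in series. Then $s=O(kv^2)$, and the two cases differ by a factor $\exp(\Omega(k/v^2))$. For $k=v^j$ with a fixed $j>4/\gamma$, this exceeds $2^{s^{1-\gamma}}$ when $v$ is large. □

## 8 Conclusions

For square, robustly nonsingular equations with independent load ellipsoids, the sufficient condition of [13] can be replaced by one that is also necessary up to any prescribed dilation. It can be constructed in time polynomial in the size, the condition bound and $1/\varepsilon$, whenever a decomposition of bounded width is given and the number of observed quantities is fixed. Some restriction of this kind is unavoidable unless $\mathrm P=\mathrm{NP}$. For trusses with fixed relative uncertainty, the linear dependence of the exponent on the width is optimal under ETH.

These are worst-case results. The constants in the exponents are large, the examples of section 7 use steeply graded stiffnesses, and no numerical advantage on ordinary structures is claimed. For members of higher rank, it remains open whether the exponent $O(w^2)$ can be reduced to $O(w)$.
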